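\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bV}{\overline{V}}
\newcommand{\bPsi}{\overline{\Psi}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lam}{\lambda}

\title{How Many Samples and Neurons Interact in the Test Error?\\
ANOVA of Every Order for Two-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

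\begin{document}
\maketitle

\begin{abstract}
The variance of a trained network comes from its training inputs, its initialization and its label noise. Lin and Dobriban treated these as three factors in an analysis of variance (ANOVA), and found the limits of the seven components for a two-layer linear network with orthogonal initialization. Near the interpolation threshold the interactions between samples and initialization dominate. They left the reason for this open.

We treat every input, every neuron and every noise variable as a separate factor. We compute the variance due to interactions of exactly $j$ inputs, $k$ neurons and $l$ noise variables, for all $(j,k,l)$. The answer is generated by one $2\times2$ substochastic matrix. It holds for general covariance, a fixed signal and four moments, with error $O(n^{-1/2})$ in the generating function. The seven known components are sums of ours. We also compute all orders for nonlinear networks, with Gaussian and with orthogonal weights.

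The formulas explain the double descent peak. No fixed order diverges. Instead, as the ridge penalty $\lam$ tends to zero at the threshold, about $\lam^{-1/2}$ orders contribute comparable amounts. The rescaled order is exponentially distributed, and a typical interaction involves asymptotically equal numbers of inputs and neurons.
\end{abstract}

\section{Introduction}

The test error of a weakly regularized model has a peak where the number of trained parameters equals the number of samples. In two-layer networks with a random first layer, the peak comes from the variance. Since training involves several sources of randomness, it is natural to ask which one is responsible \citep{dascoli}.

\citet{ld} and \citet{ap} answered with a three-factor ANOVA, whose factors are the samples ($s$), the initialization ($i$) and the label noise ($l$). The main effects stay bounded at the threshold, while the interactions $V_{si}$ and $V_{sli}$ diverge. Lin and Dobriban note that they have no full explanation for the size of these terms. They also leave open the components for general covariance, for an arbitrary fixed signal, and for their nonlinear network.

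A three-factor analysis cannot look inside $V_{si}$. This term could be a sum of effects that each pair one input with one neuron. It could also consist of effects that appear only when many inputs and many neurons are varied together. In this paper we decide between these possibilities. With $n$ samples and $p$ neurons there are $2n+p$ independent factors, and we find the variance carried by each order of interaction among them.

\subsection{Related Works}

The starting point is Theorem 2 of \citet{ld}. It gives the limits of the seven components for a linear network with Haar weights, isotropic inputs with $8+\eta$ moments, and a Gaussian random signal. \citet{ap} obtained the seven components for nonlinear networks with Gaussian weights and isotropic Gaussian inputs. \citet{mel} studied such networks with anisotropic inputs.

The most general three-factor formulas we know are those of \citet{azp}. They cover structured covariates and a broad class of linear and nonlinear random features, and are derived by free probability calculations. \citet{pl} proved an asymptotic decomposition of the risk of ensembles of freely sketched ridge regressions, which includes Haar sketches. \citet{dlm} proved non-asymptotic equivalents for the total risk of random features under a concentration hypothesis. These results concern the corners $\{0,1\}^3$ of the generating function that we compute on $[0,1]^3$. In particular, we do not claim the form of the seven anisotropic components as new.

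Our method compares two fits that share part of their randomness. Such pairs occur in the study of ensembles: see \citet{ljb} for least squares on random rows and columns, and \citet{pdk} for bagged ridge regression. Lemma \ref{lem:two} is a quantitative result of this kind that allows two different feature maps. It is also related to the two-point equivalents of \citet{twopoint}. Its proof uses the classical leave-one-out method \citep{bs}. Averaging first over the samples and then over the weights follows \citet{bach}, \citet{azp} and \citet{dlm}. Expected Gaussian projections, and their relation to orthogonal sketches, were studied by \citet{dllm} and \citet{sketch}. The linearization of nonlinear features follows \citet{elk} and \citet{hulu}.

The decomposition into all orders is due to \citet{hoeffding} and \citet{es}. Its link with resampling is standard \citep[Chapter 8]{odonnell}. Decompositions over the training points alone have been used to study datamodels \citep{saunshi} and cross-validation \citep{cv}. \citet{twin} found by the replica method that the mean interaction order among the \emph{coordinates of the test point} peaks at the threshold. That is a different decomposition from ours. We know of no earlier computation of the joint orders in samples and neurons, or of their law at the threshold.

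\subsection{Our Contributions}

\begin{enumerate}
\item For the linear orthogonal network we find the variance components of every order (Theorem \ref{thm:main}). Summing them recovers the theorem of \citet{ld}. We need four moments in place of $8+\eta$, allow general covariance and any fixed signal, and give rates of convergence.
\item We find the distribution of the variance over the orders at the interpolation threshold (Theorem \ref{thm:crit}). The limit law holds even when the penalty decays as a small power of $n$.
\item For Lipschitz activations we find all orders with Gaussian weights and anisotropic inputs (Theorem \ref{thm:gauss}). We also find them for the nonlinear orthogonal network of \citet{ld} (Theorem \ref{thm:orth}), for which they computed only the bias and the total variance.
\end{enumerate}
All proofs are in Appendix \ref{app}.

\subsection{Highlights and Implications}

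\paragraph{The peak consists of many bounded terms.} In the limit, each total order in inputs and neurons contributes at most $\E y^2$, whatever the penalty. The terms $V_{si}$ and $V_{sli}$ diverge because the number of contributing orders diverges.

\paragraph{Samples and neurons share the peak equally.} Sequential decompositions assign $V_{si}$ to the samples or to the initialization, depending on the order of conditioning. At the level of individual factors the split is one half each, for every covariance and signal covered by Theorem \ref{thm:crit}.

\paragraph{The predictor is unstable at the peak.} Redrawing a fraction of order $\sqrt\lam$ of the inputs, or of the neurons, already lowers the correlation between the old and the new predictor by a constant.

\section{ANOVA of Every Order for a Two-layer Linear Network}

\subsection{Setup}

The inputs $x_1,\dots,x_n$ are i.i.d.\ copies of $x\in\R^d$, with $\Sigma=\E xx^\top$. The labels are $y_i=f^*(x_i)+\ep_i$, where $f^*(x)=x^\top\theta$ and $\theta$ is deterministic. The $\ep_i$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2$. We collect the data in $X\in\R^{n\times d}$ and $Y\in\R^n$.

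Let $G\in\R^{p\times d}$, $p\le d$, have independent rows $g_1,\dots,g_p\sim\N(0,I_d)$, independent of the data. The first layer is
\[
W=(GG^\top)^{-1/2}G,
\]
which is uniformly distributed subject to $WW^\top=I_p$. The second layer is trained by ridge regression, so that
\begin{equation}\label{eq:fit}
\hat f(x)=x^\top W^\top\Big(\frac{WX^\top XW^\top}{n}+\lam I_p\Big)^{-1}\frac{WX^\top Y}{n}.
\end{equation}
The rows of $W$ are dependent, so we take $g_k$ as the factor belonging to neuron $k$. The predictor \eqref{eq:fit} depends only on the span of the $g_k$. Thus Gram--Schmidt orthogonalization would give the same components.

We write $\pi=p/d$ and $\gamma=p/n$. For matrices, $\|\cdot\|$ is the operator norm.

\begin{assumption}\label{ass}
For some $L\ge2$:
\begin{enumerate}
\item[(a)] $n/L\le p,d\le Ln$ and $1/L\le\lam\le L$;
\item[(b)] $\E(z^\top x)^4\le L$ for all unit vectors $z$, and $\Var(x^\top Ax)\le Ln$ whenever $\|A\|\le1$.
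\end{enumerate}
\end{assumption}

Part (b) holds if $\|\Sigma\|$ is bounded and $x=\Sigma^{1/2}x_0$, where $x_0$ has independent standardized entries with bounded fourth moments. The matrix $\Sigma$ may be singular.

\subsection{The Variance Components}

\subsubsection{Definitions and the Main Result}

We regard $\hat f-f^*$ as a random element of $L^2(P_x)$, where $P_x$ is the law of the test point. It is a function of the independent variables $x_i,g_k,\ep_i$. Its Hoeffding decomposition is the unique expansion
\[
\hat f-f^*=\sum_{I_s\subset[n],\ I_i\subset[p],\ I_l\subset[n]} f_{I_s,I_i,I_l}
\]
in which each term depends only on the inputs, neurons and noise variables that it lists, and has mean zero in each of them. The terms are orthogonal. Define
\[
V_{jkl}=\sum_{|I_s|=j,\ |I_i|=k,\ |I_l|=l}\E\|f_{I_s,I_i,I_l}\|_{L^2(P_x)}^2,
\qquad
\Psi(s,t,u)=u\sigma^2+\sum_{j,k,l}V_{jkl}\,s^jt^ku^l .
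\]
Then $V_{000}$ is the squared bias, the other $V_{jkl}$ sum to the variance, and $\Psi(1,1,1)$ is the test error. By exchangeability, all terms in the sum defining $V_{jkl}$ are equal. Since $\hat f$ is affine in the noise, $V_{jkl}=0$ for $l\ge2$. The three-factor components are sums of these; for example,
\[
V_s=\sum_{j\ge1}V_{j00},\qquad V_{si}=\sum_{j,k\ge1}V_{jk0},\qquad V_{sli}=\sum_{j,k\ge1}V_{jk1}.
\]

\begin{definition}[Transition parameters]\label{def:par}
Let $\df(z)=\tr\Sigma(\Sigma+z)^{-1}$. Let $\tau>0$ be the unique solution, with $\df(\tau)<\min(n,p)$, of
\begin{equation}\label{eq:tau}
\lam=\tau\Big(1-\frac{\df(\tau)}n\Big)\frac{p-\df(\tau)}{d-\df(\tau)} .
\end{equation}
Put $\kappa=\lam/(1-\df(\tau)/n)$, $\nu=\tau-\kappa$ and $R=(\Sigma+\tau)^{-1}$. Define
\[
M=\begin{pmatrix}a&c_1\\c_2&b\end{pmatrix}
=\begin{pmatrix}\frac1n\tr\Sigma^2R^2&\frac\nu n\tr\Sigma R^2\\[3pt]
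\frac\nu p\tr\Sigma R^2&\frac1p\tr(\Sigma+\kappa)^2R^2\end{pmatrix},
\qquad
\begin{aligned}B&=\tau^2\theta^\top\Sigma R^2\theta,\\ H&=\nu\,\theta^\top\Sigma^2R^2\theta .\end{aligned}
\]
\end{definition}

From these six numbers we form $g(t)=c_2t/(1-bt)$, with $g=0$ when $p=d$, and
\begin{equation}\label{eq:psibar}
\cB(t)=B+Hg(t),\qquad \cZ(t)=a+c_1g(t),\qquad
\bPsi(s,t,u)=\frac{\cB(t)+u\sigma^2}{1-s\cZ(t)} .
\end{equation}
The Taylor coefficients $\bV_{jkl}$ of $\bPsi-u\sigma^2$ are explicit. Let
\[
Q_{jk}=\sum_{m=0}^{\min(j,k)}\binom jm\binom km(c_1c_2)^ma^{j-m}b^{k-m},\qquad Q_{j,-1}=0 .
\]
Then $\bV_{001}=0$, and otherwise
\begin{equation}\label{eq:coef}
\bV_{jk0}=B\,(Q_{jk}-bQ_{j,k-1})+Hc_2\,Q_{j,k-1},\qquad
\bV_{jk1}=\sigma^2(Q_{jk}-bQ_{j,k-1}).
\end{equation}

\begin{theorem}[Variance components of every order]\label{thm:main}
Let Assumption \ref{ass} hold, let $n\ge2$, and put $\Lambda^2=\|\theta\|^2+\sigma^2$.
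\begin{enumerate}
\item If $\pi\le1-1/L$, then for an absolute constant $C_0$,
\[
\sup_{s,t,u\in[0,1]}|\Psi(s,t,u)-\bPsi(s,t,u)|\le L^{C_0}\Lambda^2n^{-1/2}.
\]
\item If $\pi\le1-1/L$, there are $C,c>0$ depending on $L$, and $C_{jk}$ depending on $(L,j,k)$, such that
\[
|V_{jkl}-\bV_{jkl}|\le C_{jk}\Lambda^2\frac{(\log n)^{2(j+k)}}{\sqrt n},
\qquad
\sum_{j,k,l}|V_{jkl}-\bV_{jkl}|\le C\Lambda^2n^{-c}.
\]
\item For fixed $L$, we have $\sum_{j,k,l}|V_{jkl}-\bV_{jkl}|=o(1)\Lambda^2$ as $n\to\infty$, uniformly over all $\pi\le1$.
\end{enumerate}
\end{theorem}

\subsubsection{Recovering the Three-factor Decomposition}

Inclusion--exclusion over the corners of $[0,1]^3$ gives the following.

\begin{corollary}[Seven components]\label{cor:seven}
Put $z_t=\cZ(t)/(1-\cZ(t))$. Up to a constant multiple of the error in part 1 of Theorem \ref{thm:main} (or in part 3, for general $\pi$), the squared bias is $\cB(0)$, $V_l=V_{li}=0$, and
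\begin{gather*}
V_s=\cB(0)z_0,\qquad V_i=\cB(1)-\cB(0),\qquad V_{sl}=\sigma^2z_0,\\
V_{si}=\cB(1)z_1-\cB(0)z_0,\qquad V_{sli}=\sigma^2(z_1-z_0).
\end{gather*}
\end{corollary}

\noindent{\bf Remark.} The errors are proportional to $\Lambda^2$, so we may average over $\theta\sim\N(0,\alpha^2I_d/d)$ as in \citet{ld}. For $\Sigma=I_d$, put $r=1/(1+\kappa)$. This is $1-\lam\theta_1$ in their notation. Then $1/(1+\tau)=\pi r$, and
\[
M=\begin{pmatrix}\gamma\pi r^2&\gamma(1-\pi)r\\(1-\pi)r&\pi\end{pmatrix},\qquad
B=\alpha^2(1-\pi r)^2,\qquad H=\alpha^2\pi(1-\pi)r .
\]
Corollary \ref{cor:seven} becomes their theorem. For instance, $V_i=\alpha^2\pi(1-\pi)r^2$. Theorem \ref{thm:main} adds that a fraction $(1-\pi)\pi^{k-1}$ of this ``main effect'' is an interaction of $k$ neurons.

\subsection{The Interpolation Threshold}

The entries of $M$ are nonnegative and its row sums are at most one (Lemma \ref{lem:par}). Inverting a $2\times2$ matrix gives the identity of power series
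\begin{equation}\label{eq:chain}
\bPsi=\frac{(B+u\sigma^2)(1-bt)+Hc_2t}{(1-as)(1-bt)-c_1c_2st}
=(B+u\sigma^2,\ H)\sum_{m\ge0}\big[\operatorname{diag}(s,t)M\big]^m\binom10 .
\end{equation}
So $M$ is the transition matrix of a killed Markov chain with states ``input'' and ``neuron''. Each step from a state adds one factor of that type to the interaction. When $n=p<d$ and $\lam\to0$, both killing probabilities vanish, while the chain keeps switching states. Paths that change state at most once stay short, and they account for $V_s$, $V_i$ and $V_{sl}$. Long paths contribute to $V_{si}$ and $V_{sli}$.

Let $\overline T_m=\sum_{j+k=m}(\bV_{jk0}+\bV_{jk1})$ be the variance of total order $m\ge1$ in inputs and neurons.

\begin{theorem}[Interaction orders at the threshold]\label{thm:crit}
For all parameter values and all $m\ge1$, we have $\overline T_m\le\sigma^2+\theta^\top\Sigma\theta$.

Now suppose that $n=p$, $\pi\le1-1/L$, $\Sigma\succeq I_d/L$ and $\Lambda>0$. Let Assumption \ref{ass} hold, except that $\lam\to0$. Put
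\[
\eta=1-\df(\tau)/n,\qquad \cE=\sigma^2+\tau\,\theta^\top\Sigma R\,\theta .
\]
Then $\eta\asymp\sqrt\lam$, and the following hold with constants depending only on $L$.
\begin{enumerate}
\item Uniformly in $m\ge1$,
\[
\overline T_m=\frac\cE2\Big[(1+O(\eta))\big(1-\eta+O(\eta^2)\big)^m+O(e^{-cm})\Big].
\]
In particular, $\sum_{m\ge1}\overline T_m=\cE\,[1/(2\eta)+O(1)]$.
\item Draw $(J,K,l)\ne(0,0,0)$ with probability proportional to the finite-sample component $V_{JKl}$. If $n\to\infty$ and $\lam\ge n^{-1/(2C_0)}$, then
\[
(2\eta J,\ 2\eta K)\longrightarrow(\xi,\xi)\quad\text{in distribution},
\]
where $\xi$ is a single exponential random variable with mean one.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks.} (1) All orders $1\ll m\ll\lam^{-1/2}$ carry asymptotically the same variance $\cE/2$.

(2) The Shapley rule divides each component equally among its factors \citep{owen}. By part 2, it gives half of the variance to the inputs, half to the neurons, and a vanishing fraction to the noise variables.

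(3) Redraw each input with probability $\eta q_1$ and each neuron with probability $\eta q_2$. By part 2 and \eqref{eq:resample} below, the correlation between the two predictors tends to $2/(2+q_1+q_2)$.

\section{Nonlinear Activation}

We now replace the features $Wx$ in \eqref{eq:fit} by $\phi(Wx)$, for both training and test points. Here $\phi$ is $L$-Lipschitz and acts entrywise. As in \citet{ld}, we assume that $\E\phi(Z)=0$ for $Z\sim\N(0,1)$. The centered ReLU is an example. Put
\[
\mu=\E Z\phi(Z),\qquad \mu_*^2=\E\phi(Z)^2-\mu^2 .
\]
The definitions of $V_{jkl}$ and $\Psi$ are unchanged.

\subsection{Gaussian Initialization}

Let $W=G/\sqrt d$, where now $p>d$ is allowed. Put $S=\pi\mu^2\Sigma$ and
$\df(z)=\tr S(S+z)^{-1}+p\mu_*^2/z$. Let $\tau$ be the unique solution, with $\df(\tau)<\min(n,p)$, of
\[
\lam=\tau\,(1-\df(\tau)/n)(1-\df(\tau)/p).
\]
With $R=(S+\tau)^{-1}$ and $T=\tr SR^2+p\mu_*^2/\tau^2$, set
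\begin{equation}\label{eq:parG}
M=\begin{pmatrix}\frac1n\tr S^2R^2&\frac1n\tau T\\[3pt]\frac1p\tau T&\frac1p\tr S^2R^2\end{pmatrix},
\qquad B=\tau^2\theta^\top\Sigma R^2\theta,\qquad H=\tau\,\theta^\top\Sigma SR^2\theta .
\end{equation}

\begin{theorem}[Nonlinear network, Gaussian weights]\label{thm:gauss}
Let Assumption \ref{ass}(a) hold, and let $x\sim\N(0,\Sigma)$ with $\|\Sigma\|\le L$ and $\tr\Sigma=d$. Define $\bPsi$ and $\bV_{jkl}$ by \eqref{eq:psibar} and \eqref{eq:coef}, with the parameters \eqref{eq:parG}. There are $C,c>0$ depending on $L$ such that, for $n\ge C$,
\[
\sup_{[0,1]^3}|\Psi-\bPsi|\le C\Lambda^2\frac{(\log n)^{3/2}}{\sqrt n},
\qquad
\sum_{j,k,l}|V_{jkl}-\bV_{jkl}|\le C\Lambda^2n^{-c}.
\]
Moreover $\overline T_m\le\sigma^2+\theta^\top\Sigma\theta$. If $n=p$, $\min(\mu^2,\mu_*^2)\ge1/L$ and $\lam\to0$, then part 1 of Theorem \ref{thm:crit} holds with $\eta=\sqrt{\lam/\tau}$.
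\end{theorem}

\subsection{Orthogonal Initialization}

Finally, let $W=(GG^\top)^{-1/2}G$ and $x\sim\N(0,I_d)$. Redrawing some $g_k$ now also rotates the other rows of $W$, and a nonlinear activation detects this rotation. In this subsection $\pi$ and $\gamma$ denote limits.

Let $\mathfrak m$ be the multiple of $z^{-1/2}dz$ on $(0,\infty)$ for which $\int(w+z)^{-1}\mathfrak m(dz)=w^{-1/2}$ for all $w>0$. Let $q(z)\in(0,\sqrt\pi)$ solve $\sqrt\pi\,(q+1/q)=1+\pi+\pi z$. Define
\[
\varrho(t)=\sum_{k\ge0}t^k\Big(\int q(z)^{k+1}\mathfrak m(dz)\Big)^2,
\qquad
\Omega(t)=\pi+\frac{(1-\pi)^2t}{1-\pi t}.
\]
Let $h(\varrho)=\E\phi(Z)\phi(Z')$, where $Z,Z'$ are standard normal with correlation $\varrho$. Let $\kappa>0$ solve $\lam/\kappa+\gamma h(1)/(h(1)+\kappa)=1$, and put $r=1/(h(1)+\kappa)$.

\begin{theorem}[Nonlinear network, orthogonal weights]\label{thm:orth}
Let $n\to\infty$ with $p/d\to\pi\in(0,1)$ and $p/n\to\gamma\in(0,\infty)$. Fix $\phi$, $\lam>0$, $\sigma$ and $\|\theta\|=\alpha$. Writing $\varrho=\varrho(t)$, put
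\begin{align*}
\cB(t)&=\alpha^2\Big[1-2\pi\mu^2r+\pi\mu^2r^2\big\{\mu^2\Omega(t)+t\,(\varrho h(\varrho)-\mu^2\varrho^2)\big\}\Big],\\
\cZ(t)&=\gamma r^2\big\{\mu^4\Omega(t)+t\,(h(\varrho)^2-\mu^4\varrho^2)\big\}.
\end{align*}
Then $\Psi(s,t,u)\to(\cB(t)+u\sigma^2)/(1-s\cZ(t))$ on $[0,1]^3$, and the Taylor coefficients converge in $\ell^1$. In particular, the limits of the seven components are given by Corollary \ref{cor:seven}, with
\begin{align*}
\cB(0)&=\alpha^2(1-\pi\mu^2r)^2,&\cZ(0)&=\gamma\pi\mu^4r^2,\\
\cB(1)&=\alpha^2(1-2\pi\mu^2r+\pi\mu^2h(1)r^2),&\cZ(1)&=\gamma h(1)^2r^2 .
\end{align*}
\end{theorem}

\noindent{\bf Remark.} The seven components depend only on the Haar law of $W$. The finer ones in Theorem \ref{thm:orth} refer to the symmetric orthogonalization above. This theorem has no rate, and our Lipschitz condition is stronger than the growth condition on the activation in \citet{ld}. We do not claim that the rates in the other theorems are optimal.

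\appendix
\section{Proofs}\label{app}

We write $C$ for a constant depending only on $L$, which may change from line to line. The notation $O(\cdot)$ hides such a constant, and $O_2(\cdot)$ denotes such a bound in $L^2$. For a random scalar or vector, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its length. In Lemmas \ref{lem:par}--\ref{lem:neur} and in part 1 of Theorem \ref{thm:main}, every $C$ is at most a fixed power of $L$: it arises from finitely many sums, products and quotients of quantities between $L^{-O(1)}$ and $L^{O(1)}$.

We use Gaussian concentration, the Gaussian Poincar\'e inequality, and the Efron--Stein inequality in the form $\Var F\le\sum_i\E(F-F_i)^2$, where $F_i$ does not depend on the $i$th variable \citep{blm}. We also use the usual tail bounds for Gaussian quadratic forms and for the extreme singular values of Gaussian matrices \citep{vershynin,bs}.

The components with $l=0$ are quadratic in $\theta$ and do not involve the noise. Those with $l=1$ do not involve $\theta$, and depend on the noise only through the factor $\sigma^2$. We may therefore assume that the noise is Gaussian and that $\Lambda=1$.

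Keep each $x_i$ with probability $s$, each $g_k$ with probability $t$, and each $\ep_i$ with probability $u$, all independently. Replace the other variables by independent copies, and mark the resulting objects by primes. Given the original variables, a resampled Hoeffding term has mean $s^{|I_s|}t^{|I_i|}u^{|I_l|}f_{I_s,I_i,I_l}$. By orthogonality,
\begin{equation}\label{eq:resample}
\Psi(s,t,u)=u\sigma^2+\E\langle\hat f-f^*,\hat f'-f^*\rangle_{L^2(P_x)} .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We state four lemmas and deduce the theorem. The lemmas are proved in Appendix \ref{app:lem}.

\begin{lemma}[The parameters]\label{lem:par}
Equation \eqref{eq:tau} has a unique admissible solution. It satisfies $\lam\le\kappa\le\tau\le C$, $(1-\pi)/C\le\nu\le C(1-\pi)$ and $\tr(\Sigma+\kappa)R=p$. Moreover,
\begin{equation}\label{eq:rows}
1-a-c_1=\frac\lam\kappa+\frac\kappa n\tr\Sigma R^2,\qquad
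1-b-c_2=\frac{\nu\kappa}p\tr R^2 .
\end{equation}
In particular, $0\le g(t)\le1$ and $\cZ(t)\le1-1/C$ on $[0,1]$.
\end{lemma}

The next lemma will be applied twice, to the samples and to the neurons. Its notation is local.

\begin{lemma}[Two ridge fits on partly shared data]\label{lem:two}
Let $P_0,P_1$ be two laws of $(v,y,v',y')\in(\R^m\times\R)^2$ that have the same $(v,y)$-marginal and the same $(v',y')$-marginal. Suppose that $v$ and $v'$ are independent under $P_0$. Write $\E_1$ for expectation under $P_1$, and put
\[
\Gamma=\E vv^\top,\quad\Gamma'=\E v'v'^\top,\quad\Gamma_\times=\E_1vv'^\top,\quad
\ell=\|y\|_{L^4}+\|y'\|_{L^4}.
\]
Assume, for all unit $z$ and all $\|A\|\le1$, that $\tr\Gamma\le Ln$, $\E(z^\top v)^4\le L$ and $\Var(v^\top Av)\le Ln$, that the same holds for $v'$, and that $\Var_{P_1}(v^\top Av')\le Ln$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\lam,\lam'\in[1/L,L]$;
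\item[(ii)] $\lam=\lam'=0$; $v,v'\sim\N(0,\Gamma)$ with $\Gamma\succeq I/L$; $m\ge(1+1/L)n$ and $n\ge20L$; and $y=v^\top z_0$, $y'=v'^\top z_0$ for a fixed $z_0$.
\end{enumerate}
Draw $n$ independent observations from $sP_1+(1-s)P_0$. Let $V$ have rows $v_i^\top$, let $Y=(y_i)$, and put
\[
\beta=V^\top(VV^\top+n\lam)^{-1}Y,\qquad N=I-V^\top(VV^\top+n\lam)^{-1}V .
\]
Let the effective penalty $\kappa>0$ solve $\lam/\kappa+n^{-1}\tr\Gamma(\Gamma+\kappa)^{-1}=1$. Put $R=(\Gamma+\kappa)^{-1}$ and $\bar\beta=R\,\E vy$. Define the primed objects in the same way. Finally, let
\begin{gather*}
\zeta=n^{-1}\tr(R\Gamma_\times R'\Gamma_\times^\top),\qquad
\bar\rho=\E_1(y-v^\top\bar\beta)(y'-v'^\top\bar\beta'),\\
\rho=\E\,\E_1(y-v^\top\beta)(y'-v'^\top\beta'),
\end{gather*}
where $\E_1$ refers to a fresh observation. Then $0\le\zeta\le1-1/C$, and for deterministic $\|A\|\le1$,
\begin{align}
\tr AN&=\kappa\tr AR+O_2(\sqrt n),\qquad \|\E\beta-\bar\beta\|\le C\ell n^{-1/2},\label{eq:one}\\
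\E(\beta-\bar\beta)^\top A(\beta'-\bar\beta')&=s\rho\,n^{-1}\tr(RAR'\Gamma_\times^\top)+O(\ell^2n^{-1/2}),\label{eq:two}\\
\rho&=\bar\rho/(1-s\zeta)+O(\ell^2n^{-1/2}).\label{eq:rho}
\end{align}
The constants do not depend on $m$ or $s$.
\end{lemma}

Returning to the network, put $U=W\Sigma^{1/2}$, $\vartheta=\Sigma^{1/2}\theta$ and $F(z)=U^\top(UU^\top+z)^{-1}U$.

\begin{lemma}[Resampling the neurons]\label{lem:neur}
Let $\pi\le1-1/L$ and $n\ge C$. With $\kappa$ from Definition \ref{def:par}, the matrices $F=F(\kappa)$ and $F'=F'(\kappa)$ satisfy
\begin{equation}\label{eq:neur}
\begin{gathered}
n^{-1}\tr F=n^{-1}\df(\tau)+O_2(n^{-1/2}),\qquad n^{-1}\tr FF'=\cZ(t)+O_2(n^{-1/2}),\\
\E\langle(I-F)\vartheta,(I-F')\vartheta\rangle=\cB(t)+O(n^{-1/2}).
\end{gathered}
\end{equation}
\end{lemma}

\begin{lemma}[From generating functions to coefficients]\label{lem:coef}
Let $(x_{jk})$ and $(y_{jk})$ be nonnegative arrays, each with sum at most one. Suppose that $|\sum(x_{jk}-y_{jk})s^jt^k|\le\epsilon\le1/2$ on $[0,1]^2$. Then $|x_{jk}-y_{jk}|\le C_{jk}\,\epsilon\log^{2(j+k)}(1/\epsilon)$. Also, for an absolute constant $C$ and every integer $D\ge0$,
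\[
\sum_{j,k}|x_{jk}-y_{jk}|\le C\,600^D\sqrt\epsilon+2\sum_{j+k>D}y_{jk}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} The ridge coefficients have squared norm at most $\|Y\|^2/(n\lam)$, so $\Psi\le C$. Also $\bPsi\le C$ by Lemma \ref{lem:par}. We may thus assume $n\ge C$.

Condition on $W,W'$ and apply Lemma \ref{lem:two}(i) with $v=Wx$ and $v'=W'x'$. Here $P_1$ and $P_0$ are the laws given that the input is kept or redrawn. The hypotheses follow from Assumption \ref{ass}. Since $\E\ep\ep'=u\sigma^2$, equation \eqref{eq:resample} says that $\Psi=\E\rho$. Hence
\begin{equation}\label{eq:cond}
\Psi=\E\frac{\bar\rho}{1-s\zeta}+O(n^{-1/2}).
\end{equation}
We have $\Gamma=UU^\top$, $\Gamma_\times=UU'^\top$ and $\E vy=U\vartheta$. If $\kappa_W,\kappa_{W'}\in[\lam,C]$ are the effective penalties, then
\[
\bar\rho=u\sigma^2+\big\langle(I-F(\kappa_W))\vartheta,(I-F'(\kappa_{W'}))\vartheta\big\rangle,\qquad
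\zeta=n^{-1}\tr F(\kappa_W)F'(\kappa_{W'}).
\]
The function $\psi_W(z)=\lam/z+n^{-1}\tr F(z)$ equals one at $\kappa_W$. Since $\lam/\kappa+\df(\tau)/n=1$, Lemma \ref{lem:neur} gives $\psi_W(\kappa)=1+O_2(n^{-1/2})$. As $-\psi_W'(z)\ge\lam/z^2$, it follows that $\kappa_W=\kappa+O_2(n^{-1/2})$, and likewise for $W'$.

Now $\|F(\kappa_W)-F(\kappa)\|\le|\kappa_W-\kappa|/\lam$, so \eqref{eq:neur} yields
\[
\zeta=\cZ(t)+O_2(n^{-1/2}),\qquad \E\bar\rho=u\sigma^2+\cB(t)+O(n^{-1/2}).
\]
Both $1-s\zeta$ and $1-s\cZ(t)$ are at least $1/C$, and $|\bar\rho|\le C$. Substituting in \eqref{eq:cond} proves part 1.

\emph{Part 2.} Formula \eqref{eq:coef} follows from \eqref{eq:chain} and the expansion
\[
\frac1{(1-as)(1-bt)-c_1c_2st}=\sum_{m\ge0}\frac{(c_1c_2st)^m}{(1-as)^{m+1}(1-bt)^{m+1}}=\sum_{j,k}Q_{jk}s^jt^k .
\]
Taking $u=0$ in part 1, and then the difference between $u=1$ and $u=0$, separates the arrays with $l=0$ and $l=1$. After division by a constant, Lemma \ref{lem:coef} applies to each with $\epsilon=Cn^{-1/2}$. This gives the bound for fixed $(j,k)$. By \eqref{eq:rows}, both row sums of $M$ are at most $1-1/C$. So \eqref{eq:chain} gives $\sum_{j+k>D}\bV_{jkl}\le C(1-1/C)^D$. The choice $D=\lfloor\log(1/\epsilon)/(4\log600)\rfloor$ gives the bound on the sum.

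\emph{Part 3.} By part 2 with a larger $L$, it suffices to consider sequences with $\pi\to1$. We use the representation \eqref{eq:proj} below, which holds for all $p\le d$. It reads $F=\Delta(I-N)\Delta$, where $\Delta^2=\Sigma\Gamma^{-1}$, $\Gamma=\Sigma+\kappa$, and $N$ projects onto the orthogonal complement of the range of $\Gamma^{1/2}W^\top$. The rank of $N$ is $d-p$, and
\[
\E\|Nz\|^2\le\|\Gamma\|\,\E\|(I-W^\top W)\Gamma^{-1/2}z\|^2\le C(1-\pi)\|z\|^2 .
\]
Also $\|\Delta^2-\Sigma R\|$, $H$ and $c_1$ are $O(\nu)=O(1-\pi)$. Hence \eqref{eq:neur} holds with $\sqrt{1-\pi}$ in place of $n^{-1/2}$. The proof of part 1 then gives $\sup|\Psi-\bPsi|\to0$.

The $\bV_{jkl}$ with $k\ge1$ sum to $\bPsi(1,1,1)-\bPsi(1,0,1)=O(1-\pi)$. Those with $k=0$ are $O(a^j)$, with $a\le1-1/C$. Apply Lemma \ref{lem:coef}, and let first $n$ and then $D$ tend to infinity.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:par}--\ref{lem:coef}}\label{app:lem}

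\subsubsection{Proof of Lemma \ref{lem:par}}

On the interval where $\df(\tau)<\min(n,p)$, the right side of \eqref{eq:tau} increases continuously and strictly from $0$ to $\infty$. If $\tau\ge2\tr\Sigma/\min(n,p)$, it is at least $\tau\pi/4$. This proves existence, uniqueness and $\tau\le C$.

Write $\df=\df(\tau)$. Then $\kappa=\tau(p-\df)/(d-\df)$ and $d-\df=\tau\tr R$. Thus
\begin{equation}\label{eq:trR}
\kappa\tr R=p-\df,\qquad \nu\tr R=d-p .
\end{equation}
These identities give the bounds on $\nu$, and $\tr(\Sigma+\kappa)R=p$. Finally,
\[
n(a+c_1)=\tr\Sigma(\Sigma+\nu)R^2=\df-\kappa\tr\Sigma R^2,\qquad
pb=p-\nu\tr(\Sigma+\kappa)R^2,
\]
which is \eqref{eq:rows}. \qed

\subsubsection{Proof of Lemma \ref{lem:two}}

Every unprimed statement below has a primed counterpart.

\emph{Step 0: deterministic bounds.} We have $\|\Gamma\|\le\sqrt L$ and $\kappa\le\lam+\tr\Gamma/n\le2L$. In case (i), $\kappa\ge\lam$. In case (ii), $1=n^{-1}\tr\Gamma R\ge(1+1/L)/(1+L\kappa)$, so $\kappa\ge L^{-2}$.

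By Cauchy--Schwarz, $\Gamma_\times=\Gamma^{1/2}O\Gamma'^{1/2}$ for some $\|O\|\le1$. Hence
\[
0\le\zeta=n^{-1}\tr(\Gamma R\,O\,\Gamma'R'O^\top)\le\|\Gamma'R'\|\,n^{-1}\tr\Gamma R\le\|\Gamma'R'\|\le1-1/C .
\]
The same factorization shows that the trace norm of $\Gamma_\times$ is at most $Ln$.

\emph{Step 1: leaving out one observation.} Let $(v,y,v',y')$ be the first observation. Let $\chi\in\{0,1\}$ record whether it was drawn from $P_0$ or $P_1$. A subscript $\circ$ means that this observation is omitted, with $n\lam$ unchanged. Put
\[
\omega=\lam+v^\top N_\circ v/n,\qquad e=y-v^\top\beta_\circ,\qquad \alpha=e/\omega .
\]
Define $N_{-i},\omega_i,\alpha_i$ in the same way for observation $i$. The Schur complement belonging to the first diagonal entry of $VV^\top+n\lam$ is $n\omega$. Block inversion shows that the first entry of $(VV^\top+n\lam)^{-1}Y$ is $\alpha/n$, and that
\begin{equation}\label{eq:row}
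\text{the first row of }(VV^\top+n\lam)^{-1}V\text{ is }v^\top N_\circ/(n\omega).
\end{equation}
It also gives the two update formulas in
\begin{equation}\label{eq:loo}
\begin{aligned}
\beta&=\frac1n\sum_i\alpha_iv_i,&\beta&=\beta_\circ+\frac\alpha nN_\circ v,\\
I-N&=\frac1n\sum_i\frac{v_iv_i^\top N_{-i}}{\omega_i},\qquad&N&=N_\circ-\frac{N_\circ vv^\top N_\circ}{n\omega}.
\end{aligned}
\end{equation}
All of this holds almost surely in case (ii) as well.

Since $0\preceq N\preceq N_\circ\preceq I$ and $N_\circ-N$ has rank at most one, $|\tr A(N-N_\circ)|\le1$. By Efron--Stein, $\tr AN$ and $\tr AN_\circ$ have variance at most $n$. Together with the hypothesis on quadratic forms, this gives $\Var\omega\le C/n$.

We next check that
\begin{equation}\label{eq:mom}
\|1/\omega\|_{L^8}\le C,\qquad \Big\|\frac{v^\top v}{n\omega}\Big\|_{L^2}\le C,\qquad
\|\beta\|_{L^4},\ \|\beta_\circ\|_{L^4},\ \|e\|_{L^4},\ \|\alpha\|_{L^4}\le C\ell .
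\end{equation}
In case (i), we have $\omega\ge\lam$, $\E\|v\|^4\le Cn^2$, and $\|\beta\|^2,\|\beta_\circ\|^2\le\|Y\|^2/(n\lam)$. The bounds follow because $\beta_\circ$ is independent of $v$.

In case (ii), $N_\circ$ is a projection of rank $m-n+1\ge\max(20,n/L)$. So $n\omega$ stochastically dominates $\chi^2_{m-n+1}/L$, which gives the first bound. The vectors $\beta,\beta_\circ$ are projections of $z_0$, and $\|z_0\|\le C\ell$. Thus $e$ is conditionally Gaussian with variance at most $C\ell^2$. H\"older's inequality gives the remaining bounds.

From \eqref{eq:loo} and \eqref{eq:mom}, we get $\|\beta-\beta_\circ\|_{L^2}\le C\ell n^{-1/2}$.

\emph{Step 2: traces.} Let $\kappa_n=\E\omega$, so that $1/C\le\kappa_n\le C$. We have $1/\omega-1/\kappa_n=(\kappa_n-\omega)/(\omega\kappa_n)$. By \eqref{eq:loo}, \eqref{eq:mom} and Cauchy--Schwarz,
\[
\frac1n\E\tr A(I-N)=\E\frac{v^\top N_\circ Av}{n\omega}=\frac{\E\tr A\Gamma N}{n\kappa_n}+O(n^{-1/2}).
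\]
Replace $A$ by $A(I+\Gamma/\kappa_n)^{-1}$. This gives
\[
\E\tr AN=\kappa_n\tr A(\Gamma+\kappa_n)^{-1}+O(\sqrt n).
\]
Let $\psi(z)=\lam/z+n^{-1}\tr\Gamma(\Gamma+z)^{-1}$. Taking $A$ proportional to $\Gamma$, and using $\kappa_n=\lam+n^{-1}\E\tr\Gamma N_\circ$, we get $\psi(\kappa_n)=1+O(n^{-1/2})$. Moreover,
\[
-\psi'(z)\ge\frac{\lam+\tr\Gamma/n}{(\|\Gamma\|+z)^2}\ge\frac{\kappa}{(\|\Gamma\|+z)^2}.
\]
Hence $\kappa_n=\kappa+O(n^{-1/2})$, and
\begin{equation}\label{eq:omega}
\omega=\kappa+O_2(n^{-1/2}).
\end{equation}
The matrix $\kappa_n(\Gamma+\kappa_n)^{-1}-\kappa R=(\kappa_n-\kappa)\Gamma(\Gamma+\kappa_n)^{-1}R$ has trace norm $O(\sqrt n)$. This proves the first claim in \eqref{eq:one}.

\emph{Step 3: the mean.} We use the identity
\begin{equation}\label{eq:alpha}
\kappa\alpha=e+\alpha(\kappa-\omega).
\end{equation}
For a unit vector $z$, equations \eqref{eq:loo}--\eqref{eq:alpha} and H\"older's inequality with exponents $4,4,2$ give
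\[
\kappa\,z^\top\E\beta=\E\,\kappa\alpha\,v^\top z=z^\top(\E vy-\Gamma\,\E\beta_\circ)+O(\ell n^{-1/2}).
\]
Replacing $\beta_\circ$ by $\beta$ proves the second claim in \eqref{eq:one}.

\emph{Step 4: the covariance.} Let $\|A_1\|\le C$. Use the sum in \eqref{eq:loo} for $\beta$, and the update formula for $\beta'$. By exchangeability,
\begin{equation}\label{eq:split}
\kappa\,\E\beta^\top A_1\beta'=\E\,\kappa\alpha\,v^\top A_1\beta'_\circ+\E\,\kappa\alpha\alpha'w,
\qquad w=v^\top A_1N'_\circ v'/n .
\end{equation}
The pair $(\beta_\circ,\beta_\circ')$ is independent of $(v,y)$. As in Step 3, the first term is
\[
\E(\E vy-\Gamma\beta)^\top A_1\beta'+O(\ell^2n^{-1/2}).
\]
For the second term, put $\bar w=n^{-1}\tr(A_1R'\Gamma_\times^\top)$, so that $|\bar w|\le C$. We claim that
\[
w=\chi\kappa'\bar w+O_2(n^{-1/2}).
\]
Given $\chi=0$, this follows from independence, since $\E(v^\top A_2v')^2=\tr A_2^\top\Gamma A_2\Gamma'\le Cn\|A_2\|^2$. Given $\chi=1$, it follows from the bound on $\Var_{P_1}$ and from \eqref{eq:one} for $N'$.

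Since $\|\alpha\alpha'\|_{L^2}\le C\ell^2$, the second term of \eqref{eq:split} is $\bar w\,\E\chi\kappa\kappa'\alpha\alpha'+O(\ell^2n^{-1/2})$. By \eqref{eq:alpha},
\[
\kappa\kappa'\alpha\alpha'=ee'+e\alpha'(\kappa'-\omega')+\kappa'\alpha\alpha'(\kappa-\omega).
\]
The last two terms are $O(\ell^2n^{-1/2})$ in $L^1$. Also $\E\chi ee'=s\rho+O(\ell^2n^{-1/2})$, where the error comes from replacing $\beta_\circ,\beta_\circ'$ by $\beta,\beta'$. Altogether,
\[
\E(\beta-\bar\beta)^\top(\Gamma+\kappa)A_1\beta'=s\rho\,\bar w+O(\ell^2n^{-1/2}).
\]
Take $A_1=RA$. Subtracting $\E(\beta-\bar\beta)^\top A\bar\beta'=O(\ell^2n^{-1/2})$ proves \eqref{eq:two}.

Finally, expand $\rho$ around $(\bar\beta,\bar\beta')$. The linear terms are $O(\ell^2n^{-1/2})$ by \eqref{eq:one}. The bilinear term is given by \eqref{eq:two} with $A=\Gamma_\times$. So $\rho=\bar\rho+s\rho\zeta+O(\ell^2n^{-1/2})$, and \eqref{eq:rho} follows from Step 0. \qed

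\subsubsection{Proof of Lemma \ref{lem:neur}}

Put $\Gamma=\Sigma+\kappa$ and $\Delta=\Sigma^{1/2}\Gamma^{-1/2}$. Since $WW^\top=I_p$, we have $UU^\top+\kappa=W\Gamma W^\top$. Therefore
\begin{equation}\label{eq:proj}
F=\Delta(I-N)\Delta,
\end{equation}
where $I-N=\Gamma^{1/2}W^\top(W\Gamma W^\top)^{-1}W\Gamma^{1/2}$ is the projection onto the span of the independent vectors $v_k=\Gamma^{1/2}g_k$.

Apply Lemma \ref{lem:two}(ii) to these vectors, with $(p,t)$ in place of $(n,s)$ and with $z_0=\Delta z$. Then $Fz=\Delta\beta$ and $\Gamma_\times=\Gamma$. By Lemma \ref{lem:par} the effective penalty is $\nu$, so the matrix $R$ of Lemma \ref{lem:two} is that of Definition \ref{def:par}. With $\bar F=\Sigma R$, we find
\[
\Delta\bar\beta=\bar Fz,\qquad\zeta=b,\qquad\bar\rho=\nu^2z^\top\Sigma R^2z .
\]
Equation \eqref{eq:one} with $A=\Delta^2$ gives the claim for $\tr F$. It also gives $\|\E F-\bar F\|\le Cn^{-1/2}$. Equations \eqref{eq:two} and \eqref{eq:rho}, again with $A=\Delta^2$, give
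\begin{equation}\label{eq:Fcov}
\E\langle(F-\bar F)z,(F'-\bar F)z\rangle=\nu\,g(t)\,z^\top\Sigma R^2z+O(\|z\|^2n^{-1/2}).
\end{equation}
Take $z=\vartheta$. Since $\|(I-\bar F)\vartheta\|^2=B$, this proves the claim for $\cB(t)$. Summing \eqref{eq:Fcov} over an orthonormal basis gives $n^{-1}\E\tr FF'=\cZ(t)+O(n^{-1/2})$.

Deleting neuron $k$ from both networks changes each of $F,F'$ by a matrix of rank and norm at most one. So it changes $\tr FF'$ by at most two. Efron--Stein gives $\Var\tr FF'\le4p$. \qed

\subsubsection{Proof of Lemma \ref{lem:coef}}

V.~Markov's inequality \citep[Section 5.2]{be} states that a polynomial $P$ of degree at most $m$ satisfies
$\max_{[-1,1]}|P^{(j)}|\le m^{2j}\max_{[-1,1]}|P|/(2j-1)!!$. After rescaling, the $j$th coefficient of $P$ is at most $(3m)^{2j}\max_{[0,1/2]}|P|/(2j)!$ in absolute value.

Let $m=\lceil\log_2(1/\epsilon)\rceil$ and $\delta_{jk}=x_{jk}-y_{jk}$. On $[0,1/2]^2$, the polynomial $\sum_{j,k\le m}\delta_{jk}s^jt^k$ is bounded by $2\epsilon$. Applying the inequality in each variable gives
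\[
|\delta_{jk}|\le2\epsilon\frac{(3m)^{2j+2k}}{(2j)!\,(2k)!}\qquad(j,k\le m).
\]
If $\max(j,k)>m$, then $|\delta_{jk}|\le1\le2^{j+k}\epsilon$. This proves the first claim.

Next, $(3m)^{2j}/(2j)!\le24^{2j}e^{m/8}$ and $e^{m/4}\le C\epsilon^{-1/2}$. Hence $|\delta_{jk}|\le C\,576^{j+k}\sqrt\epsilon$ for all $j,k$, and so $\sum_{j+k\le D}|\delta_{jk}|\le C\,600^D\sqrt\epsilon$. The hypothesis at $s=t=1$ gives
\[
\sum_{j+k>D}x_{jk}\le\sum_{j+k>D}y_{jk}+\epsilon+\sum_{j+k\le D}|\delta_{jk}| .
\]
The second claim follows. \qed

\subsection{Proof of Theorem \ref{thm:crit}}

By \eqref{eq:chain}, $\overline T_m=(B+\sigma^2,H)M^m\binom10$. The entries of $M^m$ lie in $[0,1]$, and
\begin{equation}\label{eq:BH}
B+H=\tau\theta^\top\Sigma R\theta-\kappa\,\theta^\top\Sigma^2R^2\theta\le\theta^\top\Sigma\theta .
\end{equation}
This proves the first claim.

Now let $n=p$. In the rest of the proof, constants do not depend on $\lam$. The proof that $\tau\le C$ did not use a lower bound on $\lam$. Since $d/(1+L\tau)\le\df(\tau)<(1-1/L)d$, we also have $\tau\ge1/C$. Equation \eqref{eq:tau} reads $\lam=\tau\eta^2n/(d-\df(\tau))$. Hence $\eta\asymp\sqrt\lam$ and $\kappa=\lam/\eta\asymp\eta$. It follows that $\cE\asymp\Lambda^2=1$, and by \eqref{eq:BH}, $B+H+\sigma^2=\cE+O(\eta)$.

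The matrix $M$ is symmetric. Both $a$ and $c_1=c_2$ are at least $1/C$, so $1/C\le c_1\le1-1/C$. Let $k_1,k_2$ be the two quantities in \eqref{eq:rows}. Each is $O(\eta)$, and by \eqref{eq:trR},
\[
k_1+k_2=\eta+\frac\kappa n\tr R-\frac{\kappa^2}n\tr R^2=2\eta+O(\eta^2).
\]
The eigenvalues of $M$ are
\[
1-c_1-\frac{k_1+k_2}2\pm\sqrt{c_1^2+\frac{(k_1-k_2)^2}4}\,,
\]
that is, $1-\eta+O(\eta^2)$ and $1-2c_1+O(\eta)$. The second has modulus at most $1-1/C$. The unit eigenvectors are $(1,\pm1)/\sqrt2+O(\eta)$. Diagonalizing $M$ proves part 1.

For part 2, fix $q_1,q_2\ge0$ and put $s=e^{-\eta q_1}$, $t=e^{-\eta q_2}$, $u=1$. The numerator in \eqref{eq:chain} is $c_1\cE+O(\eta)$. The denominator is
\[
st\big[(c_1+k_1+\eta q_1)(c_1+k_2+\eta q_2)-c_1^2\big]+O(\eta^2)=c_1\eta\,(2+q_1+q_2)+O(\eta^2).
\]
Apply part 1 of Theorem \ref{thm:main} with $1/\lam$ in place of $L$. Since $\lam\ge n^{-1/(2C_0)}$, it gives $\sup|\Psi-\bPsi|\le1$. In particular $V_{000}=O(1)$. Therefore
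\[
\E e^{-\eta(q_1J+q_2K)}=\frac{\Psi(s,t,1)-\sigma^2-V_{000}}{\Psi(1,1,1)-\sigma^2-V_{000}}\longrightarrow\frac2{2+q_1+q_2}.
\]
This is the Laplace transform of $(\xi/2,\xi/2)$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Put $\kappa=\tau(1-\df(\tau)/p)$. As in Lemma \ref{lem:par}, $\tau$ exists, is unique, and satisfies $\lam\le\kappa\le\tau\le C$. The row sums of $M$ are $\df(\tau)/n=1-\lam/\kappa$ and $\df(\tau)/p=1-\kappa/\tau$. Both are at most $1-1/C$. Write $\delta_n=\sqrt{\log n/n}$ and $\epsilon_n=n\delta_n^3$.

Let $w_1,\dots,w_{2p}$ be the rows of $W$ followed by their independent replacements. Each of the two networks uses $p$ of these vectors.

\emph{Step 1: a linear surrogate.} Attach to each $w_k$ an independent $\xi_k\sim\N(0,I_m/m)$, where $m\ge p$ will be large. Put
\[
u_k=(\mu\Sigma^{1/2}w_k,\ \mu_*\xi_k),\qquad\vartheta=(\Sigma^{1/2}\theta,\ 0).
\]
Let $U,U'$ have as rows the $u_k$ of the two networks, and put $F=U^\top(UU^\top+\kappa)^{-1}U$. We claim that \eqref{eq:neur} holds with the parameters \eqref{eq:parG}.

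The vectors $v_k=\sqrt p\,u_k$ are Gaussian with covariance $\tilde S=S\oplus(p\mu_*^2/m)I_m$. Here $\|\tilde S\|\le C$ and $\tr\tilde S\le Cp$. Apply Lemma \ref{lem:two}(i) with $(p,t,\kappa)$ in place of $(n,s,\lam)$ and with $y=v^\top z$. Then $\beta=Fz$ and $\ell^2\le Cz^\top\tilde Sz$. Let $\tilde\tau$ be the effective penalty, $\tilde R=(\tilde S+\tilde\tau)^{-1}$ and $\bar F=\tilde S\tilde R$. We obtain $\|(\E F-\bar F)z\|\le C\|\tilde S^{1/2}z\|n^{-1/2}$ and
\[
\E\langle(F-\bar F)z,(F'-\bar F)z\rangle
=\tilde\tau^2z^\top\tilde S\tilde R^2z\,\frac{t\tr\tilde S\tilde R^2}{p-t\tr\tilde S^2\tilde R^2}+O(z^\top\tilde Sz\,n^{-1/2}).
\]
The cross term $\langle\bar Fz,(\E F-\bar F)z\rangle$ is also $O(z^\top\tilde Sz\,n^{-1/2})$. Over an orthonormal basis, these errors sum to $O(\sqrt n)$, uniformly in $m$. As $m\to\infty$ with $n$ fixed,
\[
\tilde\tau\to\tau,\qquad\tr\tilde S\tilde R\to\df(\tau),\qquad\tr\tilde S\tilde R^2\to T,\qquad\tr\tilde S^2\tilde R^2\to\tr S^2R^2 .
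\]
For $m$ large enough, the claim now follows as in the proof of Lemma \ref{lem:neur}.

\emph{Step 2: a good event.} Put $r_k^2=w_k^\top\Sigma w_k$ and $\varrho_{kl}=w_k^\top\Sigma w_l/(r_kr_l)$. Let $\cG$ be the event that
\begin{gather*}
\|(w_k^\top w_l)_{kl}\|\le C,\qquad\sum_k(r_k-1)^2\le C,\qquad\|(\xi_k^\top\xi_l)_{kl}-I\|\le1/n,\\
\max_k|r_k-1|\le C\delta_n,\qquad\max_{k\ne l}|\varrho_{kl}|\le C\delta_n .
\end{gather*}
Gaussian tail bounds give $P(\cG^c)\le n^{-4}$ for suitable $C$ and large $m$. For the second condition, note that $(\sum_k(r_k-1)^2)^{1/2}$ has bounded second moment and is a $\sqrt{L/d}$-Lipschitz function of standard Gaussian variables.

Given $W$, we have $\E\|\hat f\|_{L^2(P_x)}^2\le C\,\E_x\|\phi(Wx)\|^2$. The right side has $L^2$ norm $O(n)$. So $\cG^c$ contributes $O(1/n)$ to \eqref{eq:resample}.

On $\cG$, the vector $(\phi(w_k^\top x))_{k\le2p}$ is a $C$-Lipschitz function of a standard Gaussian vector. Its mean has norm at most $C$, since $|\E\phi(r_kZ)|\le L|r_k-1|$. So its second moment matrix $K$ satisfies $\|K\|\le C$. Gaussian concentration bounds the fourth moments of its linear forms, and the Poincar\'e inequality bounds the variances of its quadratic forms by $Cn$. Thus Lemma \ref{lem:two}(i) applies conditionally, with $v=\phi(Wx)$ and $v'=\phi(W'x')$. We get \eqref{eq:cond}, with the expectation restricted to $\cG$. All estimates below are on $\cG$.

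\emph{Step 3: linearization.} Let $h_j(r)$ be the orthonormal Hermite coefficients of $z\mapsto\phi(rz)$. Then $\sum_j(h_j(r)-h_j(1))^2\le L^2(r-1)^2$, $h_0(1)=0$, $h_1(1)=\mu$, and
\[
K_{kl}=\sum_{j\ge0}h_j(r_k)h_j(r_l)\varrho_{kl}^j .
\]
We split this sum into four parts.
\begin{itemize}
\item The term $j=1$ is $\mu^2(w_k^\top\Sigma w_l)_{kl}+O(\delta_n)$ in operator norm.
\item The diagonal of the other terms is $\mu_*^2I+O(\delta_n)$.
\item The off-diagonal terms with odd $j\ge3$ have entries $O(\delta_n^3)$, and so norm $O(\epsilon_n)$.
\item The off-diagonal terms with even $j$ form a matrix $K^{\rm ev}$ with entries $O(\delta_n^2)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:lin}
\|K-(u_k^\top u_l)_{kl}-K^{\rm ev}\|\le C\epsilon_n,\qquad\|K^{\rm ev}\|_F\le C\log n .
\end{equation}
Also $\E\phi(w_k^\top x)y=h_1(r_k)w_k^\top\Sigma\theta/r_k$, so $\|\E vy-U\vartheta\|\le C\delta_n$.

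The matrices $\Gamma,\Gamma',\Gamma_\times$ are submatrices of $K$. By \eqref{eq:lin}, they differ from $UU^\top$, $U'U'^\top$, $UU'^\top$ by $O(\sqrt n\,\epsilon_n)$ in Frobenius norm. The resolvent identity gives $\tr\Gamma(\Gamma+\kappa)^{-1}=\tr F+O(n\epsilon_n)$. As in the linear case, $\kappa_W$ and $\kappa_{W'}$ equal $\kappa+O_2(\epsilon_n)$. The resolvent identity then gives
\[
\zeta=n^{-1}\tr FF'+O_2(\epsilon_n)=\cZ(t)+O_2(\epsilon_n).
\]

\emph{Step 4: the signal.} Let $\beta_0=(UU^\top+\kappa)^{-1}U\vartheta$, so that $\|\beta_0\|\le C$. We pad coefficient vectors with zeros to length $2p$.

Changing the sign of one pair $(w_k,\xi_k)$ preserves the joint law, the event $\cG$ and the matrix $K^{\rm ev}$. It changes the sign of coordinate $k$ of $\beta_0$ and fixes the other coordinates. Averaging over all signs gives
\[
\E\,1_\cG\|K^{\rm ev}\beta_0\|^2=\E\,1_\cG\sum_l\beta_{0,l}^2\sum_k(K^{\rm ev}_{kl})^2\le Cn\delta_n^4\le C\epsilon_n^2 .
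\]
By \eqref{eq:lin}, $(K-(u_k^\top u_l)_{kl})\beta_0=O_2(\epsilon_n)$. Hence
\[
\bar\beta-\beta_0=(\Gamma+\kappa_W)^{-1}\big[\E vy-U\vartheta-(\Gamma-UU^\top)\beta_0-(\kappa_W-\kappa)\beta_0\big]=O_2(\epsilon_n),
\]
and the same holds with primes. Since $U^\top\beta_0=F\vartheta$,
\begin{align*}
\bar\rho&=u\sigma^2+\|\vartheta\|^2-\bar\beta^\top\E vy-\bar\beta'^\top\E v'y'+\bar\beta^\top K\bar\beta'\\
&=u\sigma^2+\langle(I-F)\vartheta,(I-F')\vartheta\rangle+O_2(\epsilon_n).
\end{align*}
Step 1 and \eqref{eq:cond} now give $\Psi=\bPsi+O(\epsilon_n)$. The bound on the coefficients follows from Lemma \ref{lem:coef}, as in Theorem \ref{thm:main}.

\emph{Step 5: the threshold.} Here $B+H=\tau\theta^\top\Sigma R\theta\le\theta^\top\Sigma\theta$, which bounds $\overline T_m$. Let $n=p$. Then $M$ has eigenvectors $(1,\pm1)$, with eigenvalues $a+c_1=1-\eta$ and $a-c_1$, and $\lam=\tau\eta^2$. Since $\df(\tau)<p$, we have $\mu_*^2\le\tau\le C$ for all small $\lam$. The lower bounds on $\mu^2$ and $\mu_*^2$ give $a,c_1\ge1/C$, so $|a-c_1|\le1-1/C$. Diagonalizing $M$ finishes the proof. \qed

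\subsection{Proof of Theorem \ref{thm:orth}}

Condition on $W,W'$ and put $O=WW'^\top$. The features are centered Lipschitz functions of $x$, so Lemma \ref{lem:two}(i) applies as in Step 2 above, and \eqref{eq:cond} holds. Here $\Gamma=h(1)I_p$, $\E vy=\mu W\theta$ and $(\Gamma_\times)_{kl}=h(O_{kl})$. The effective penalty is deterministic and tends to $\kappa$.

The law of $(W,W')$ is invariant under a common rotation on the right. So in $\E\bar\rho$ we may replace $\theta\theta^\top$ by $\alpha^2I_d/d$. This gives
\begin{equation}\label{eq:orth}
\begin{aligned}
\zeta&=\frac{\gamma r^2}p\sum_{k,l}h(O_{kl})^2+o(1),\\
\E\bar\rho&=u\sigma^2+\alpha^2\Big[1-2\pi\mu^2r+\frac{\pi\mu^2r^2}p\,\E\sum_{k,l}O_{kl}h(O_{kl})\Big]+o(1).
\end{aligned}
\end{equation}
Let $\chi_k$ indicate that $g_k$ is kept. We prove three limits in probability:
\[
\text{(a)}\ \ \frac{\|O\|_F^2}p\to\Omega(t),\qquad
\text{(b)}\ \ \frac1p\sum_{k\ne l}|O_{kl}|^3\to0,\qquad
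\text{(c)}\ \ O_{11}-\chi_1\varrho(t)\to0 .
\]
Since $\pi<1$, with probability tending to one the singular values of $G/\sqrt p$ and $G'/\sqrt p$ lie in a fixed interval $[c,C]$ with $c>0$. Call this event $\cG$.

(a) We have $\|O\|_F^2=\tr(W^\top W\,W'^\top W')$. Apply Lemma \ref{lem:two}(ii) to the $g_k$, with $\Gamma=I_d$ and a unit vector $z_0$. In the limit, $R=\pi I$, $\zeta=\pi$ and $\bar\rho=(1-\pi)^2$. Hence
\[
d^{-1}\E\|O\|_F^2\to\pi^2+\frac{t\pi(1-\pi)^2}{1-\pi t}=\pi\,\Omega(t).
\]
The variance of $\|O\|_F^2$ is at most $4p$, as in Lemma \ref{lem:neur}.

(b) Form $\widetilde W$ from $G/\sqrt p$ by replacing each singular value $z$ by $\min(z/c,1)$. Form $\widetilde W'$ in the same way, and let $\widetilde O=\widetilde W\widetilde W'^\top$. Then $\widetilde O=O$ on $\cG$.

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Apply this to the odd extension of $\min(z/c,1)$ and the symmetric dilation of $G/\sqrt p$. Given the $\chi_k$, each $\widetilde O_{kl}$ is then a $C/\sqrt p$-Lipschitz function of the underlying Gaussian variables. For $k\ne l$, it changes sign when $g_k$ and its replacement both change sign, so its mean is zero. Gaussian concentration gives $\E|\widetilde O_{kl}|^3\le Cp^{-3/2}$, which proves (b).

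(c) Let $m(z)$ be the first row of $(GG^\top/p+z)^{-1}G/\sqrt p$, written as a column. By the definition of $\mathfrak m$,
\[
O_{11}=\iint m(z)^\top m'(z')\,\mathfrak m(dz)\,\mathfrak m(dz').
\]
Apply Lemma \ref{lem:two}(i) to the $g_k$, with penalties $z,z'>0$. By \eqref{eq:row},
\[
m(z)^\top m'(z')=\frac{g_1^\top N_\circ N_\circ'g_1'}{p\,\omega\omega'} .
\]
The effective penalty tends to the solution $\kappa_z$ of $z/\kappa_z+1/(\pi(1+\kappa_z))=1$. This equation is equivalent to $1/(1+\kappa_z)=\sqrt\pi\,q(z)$. Write $q=q(z)$ and $q'=q(z')$. For $y=g^\top z_0$, $y'=g'^\top z_0$ and $\|z_0\|=1$, equation \eqref{eq:rho} gives
\[
\E z_0^\top NN'z_0\to\frac{\kappa_z\kappa_{z'}\pi qq'}{1-tqq'},
\]
uniformly in $z_0$. By Efron--Stein, $\tr NN'$ has variance at most $4p$, and it differs from $\tr N_\circ N_\circ'$ by at most two. Also,
\[
g_1^\top N_\circ N_\circ'g_1'=\chi_1\tr N_\circ N_\circ'+O_2(\sqrt p).
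\]
With \eqref{eq:omega}, we conclude that
\[
m(z)^\top m'(z')-\chi_1\sum_{k\ge0}t^k(qq')^{k+1}\to0\quad\text{in probability}.
\]
On $\cG$ we have $\|m(z)\|,\|m'(z)\|\le C/(1+z)$. Likewise $q(z)\le C/(1+z)$, and $qq'\le\pi<1$. The function $1/(1+z)$ is $\mathfrak m$-integrable, so dominated convergence proves (c). Since $|O_{11}|\le1$, with equality when $t=1$, we also see that $0\le\varrho(t)\le\varrho(1)=1$.

The Hermite expansion gives $|h(z)-\mu^2z|\le h(1)z^2$ on $[-1,1]$. So, up to errors $O(\sum_{k\ne l}|O_{kl}|^3)$,
\begin{align*}
\sum_{k,l}h(O_{kl})^2&=\mu^4\|O\|_F^2+\sum_k\big(h(O_{kk})^2-\mu^4O_{kk}^2\big),\\
\sum_{k,l}O_{kl}h(O_{kl})&=\mu^2\|O\|_F^2+\sum_k\big(O_{kk}h(O_{kk})-\mu^2O_{kk}^2\big).
\end{align*}
Both sums are bounded by $Cp$. By (a)--(c), exchangeability and \eqref{eq:orth}, we get $\zeta\to\cZ(t)$ in probability and $\E\bar\rho\to\cB(t)+u\sigma^2$. Equation \eqref{eq:cond} then gives the limit of $\Psi$.

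The coefficients of $\Psi$ are nonnegative with bounded sum. Every subsequential coefficientwise limit has the stated generating function on $[0,1)^3$, so each coefficient converges. The limit function is continuous at $(1,1,1)$, and $\Psi(1,1,1)$ converges to its value there. Hence no mass is lost, and Scheff\'e's lemma gives convergence in $\ell^1$. \qed

\begin{thebibliography}{99}

\bibitem[Adlam and Pennington(2020)]{ap}
B.~Adlam and J.~Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. \emph{NeurIPS}, 2020. arXiv:2011.03321.

\bibitem[arXiv:2612.41595(2026)]{cv}
The variance of cross-validation in the proportional regime: exact laws and critical learners. Preprint, arXiv:2612.41595.

\bibitem[Atanasov et~al.(2024)]{azp}
A.~Atanasov, J.~A. Zavatone-Veth and C.~Pehlevan. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592, 2024.

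\bibitem[Atanasov et~al.(2025)]{twopoint}
A.~Atanasov, B.~Bordelon, J.~A. Zavatone-Veth, C.~Paquette and C.~Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. Preprint, 2025.

\bibitem[Bach(2024)]{bach}
F.~Bach. High-dimensional analysis of double descent for linear regression with random projections. \emph{SIAM J. Math. Data Sci.}, 2024. arXiv:2303.01372.

\bibitem[Bai and Silverstein(2010)]{bs}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.

\bibitem[Borwein and Erd\'elyi(1995)]{be}
P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[d'Ascoli et~al.(2020)]{dascoli}
S.~d'Ascoli, M.~Refinetti, G.~Biroli and F.~Krzakala. Double trouble in double descent: bias and variance(s) in the lazy regime. \emph{ICML}, 2020.

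\bibitem[Defilippis et~al.(2024)]{dlm}
L.~Defilippis, B.~Loureiro and T.~Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.

\bibitem[Demyanenko et~al.(2024)]{twin}
E.~Demyanenko, C.~Feinauer, E.~M. Malatesta and L.~Saglietti. The twin peaks of learning neural networks. arXiv:2401.12610, 2024.

\bibitem[Derezi\'nski et~al.(2020)]{dllm}
M.~Derezi\'nski, F.~Liang, Z.~Liao and M.~W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. \emph{NeurIPS}, 2020.

\bibitem[Efron and Stein(1981)]{es}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem[El~Karoui(2010)]{elk}
N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38:1--50, 2010.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

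\bibitem[Hu and Lu(2023)]{hulu}
H.~Hu and Y.~M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory}, 69:1932--1964, 2023.

\bibitem[LeJeune et~al.(2020)]{ljb}
D.~LeJeune, H.~Javadi and R.~G. Baraniuk. The implicit regularization of ordinary least squares ensembles. \emph{AISTATS}, 2020. arXiv:1910.04743.

\bibitem[LeJeune et~al.(2024)]{sketch}
D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk and R.~J. Tibshirani. Asymptotics of the sketched pseudoinverse. \emph{SIAM J. Math. Data Sci.}, 2024. arXiv:2211.03751.

\bibitem[Lin and Dobriban(2021)]{ld}
L.~Lin and E.~Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. \emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2010.05170.

\bibitem[Mel and Pennington(2022)]{mel}
G.~C. Mel and J.~Pennington. Anisotropic random feature regression in high dimensions. \emph{ICLR}, 2022.

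\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Owen(2014)]{owen}
A.~B. Owen. Sobol' indices and Shapley value. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2:245--251, 2014.

\bibitem[Patil et~al.(2023)]{pdk}
P.~Patil, J.-H. Du and A.~K. Kuchibhotla. Bagging in overparameterized learning: risk characterization and risk monotonization. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Patil and LeJeune(2024)]{pl}
P.~Patil and D.~LeJeune. Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. \emph{ICLR}, 2024. arXiv:2310.04357.

\bibitem[Saunshi et~al.(2023)]{saunshi}
N.~Saunshi, A.~Gupta, M.~Braverman and S.~Arora. Understanding influence functions and datamodels via harmonic analysis. \emph{ICLR}, 2023. arXiv:2210.01072.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

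\end{thebibliography}
\end{document}
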